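# APPROXIMATE SHIELDS: LEARNING BAYESIAN NETWORKS WITH HUBS IN POLYLOGARITHMIC DEPTH AND SUBQUADRATIC WORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shield-induced partitioning learns a Bayesian network in parallel by splitting its variables along exact d-separations. A useful split may not exist, and finding one can be as costly as learning the network. We show that approximate splits avoid both problems and still lead to the exact structure. Consider a positive discrete network with $n$ nodes, in-degree at most $d$ and arbitrary out-degree, under a form of strong faithfulness that permits hubs. From $O(\log n)$ samples, we recover its Markov equivalence class in polylogarithmic depth and $O(n^{2-\gamma})$ work for some $\gamma>0$. With a near-linear sequential final step, the work is $O(n^{1.59})$ for every fixed $d$, compared with the $n^{d+2}$ tests of a search over conditioning sets. Neither small separators nor correlation decay are assumed. The proof rests on the fact that conditioning on $t$ variables can freeze only $O(t)$ others. We also prove that when strong faithfulness holds only at low orders, $\Omega(n^d)$ bounded-size marginals are needed, even if a perfectly balanced exact partition exists.

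## 1 INTRODUCTION

Structure learning asks for the equivalence class of a directed acyclic graph (DAG) from samples of its variables. If every node has at most $d$ parents, then $O(n^{d+2})$ conditional independence (CI) tests of order at most $d$ suffice (Spirtes et al., 2000). Under strong faithfulness (Zhang & Spirtes, 2003), these tests need only $O(\log n)$ samples. Parallel implementations distribute the tests without lowering their number (Zarebavani et al., 2020).

Known ways to remove $d$ from the exponent have a price. Grow-Shrink (Margaritis & Thrun, 1999) is quadratic when Markov blankets are bounded, which excludes hubs. The oracle algorithms of Mokhtarian et al. (2021) and Franquesa Monés et al. (2026) allow hubs, but they condition on sets that may contain almost all variables. Gao & Aragam (2021) rely on entropy conditions that reveal the causal order. For Markov networks, Korhonen et al. (2024) prove that small yes/no tests alone cannot avoid a growing exponent.

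Partitioning methods try instead to divide the variables (Xie & Geng, 2008; Cai et al., 2013; Li et al., 2026). Our starting point is the shield-induced partition (SIP) of Anonymous (2027). A SIP has two main blocks, a conditioning component that d-separates them, and a residual component that is set aside for later. The approach is fast in experiments, but its bound on discovery is exponential and it has no bound on parallel depth. Its authors ask about networks in which useful SIPs are hard to find. There are also networks with none, since every balanced SIP of an expander has a shield of linear size.

We keep the distinction between conditioning and residual components, and change what the partition has to achieve. Each node receives a constant-size conditioning set that makes it nearly independent of each of almost all other nodes. The residual collects the nodes for which this conditioning might hide a true edge. We prove that the residual halves in every round. This yields an exact learner with logarithmic sample size, polylogarithmic depth and subquadratic work (Theorem 3.2). A variant has work exponent $2\omega/3+\varepsilon$, where $\omega$ is the matrix multiplication exponent. Karppa et al. (2018) obtain the same exponent for finding one correlated pair among independent bits, which is the case of a network with a single edge. For our class of networks, we know of no earlier bound from $O(\log n)$ samples whose exponent is independent of $d$, even for sequential algorithms.

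Several tools are borrowed. Greedy conditioning with an entropy potential is due to Bresler (2015); see also Hamilton et al. (2017). Removing correlations by conditioning on random variables appears in Raghavendra & Tan (2012), and our sampling step follows Clarkson (1995). The correlation search adapts Valiant (2015) and Karppa et al. (2018). The sequential merge adapts the elimination ideas of Dor & Tarsi (1992) and Mokhtarian et al. (2021).

## 2 BACKGROUND

Let $\mathcal G$ be a DAG on a set $V$ of $n$ nodes, with in-degree at most $d\ge1$. The variables $X_v\in[q]$, $q\geq2$, have a distribution $P$ that factorizes over $\mathcal G$. We assume throughout that every entry of every conditional probability table is at least $\delta>0$. In particular, $\delta\le1/2$.

We use three standard facts (Lauritzen, 1996; Verma & Pearl, 1990).

- The parent set $\mathrm{Pa}(v)$ d-separates $v$ from its other non-descendants.
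- A set $Z$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of the ancestral closure of $Z\cup\{u,v\}$.
- Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures.

**Definition 2.1 (Dependence).** For node sets $A,B,Z$, possibly overlapping, let
$$D(A,B\mid Z)=\sum_{a,b,z}\big|P(a,b,z)-P(a\mid z)P(b,z)\big|,$$
where $a,b,z$ range over the values of $X_A,X_B,X_Z$.

This quantity is symmetric in $A$ and $B$ and vanishes exactly under conditional independence. Pinsker's inequality gives $I(X_A;X_B\mid X_Z)\ge D(A,B\mid Z)^2/2$.

**Lemma 2.1 (Growth).** *If $Z_{i+1}=Z_i\cup B_i$ and $D(v,B_i\mid Z_i)\ge\tau$ for $i=1,\dots,k$, then $k\le2\ln q/\tau^2$.*

*Proof.* Each step lowers the conditional entropy of $X_v$, which lies in $[0,\ln q]$, by at least $\tau^2/2$. □

Adding the neighbors of $v$ one at a time shows that a uniform dependence margin at all orders forces bounded degree. An assumption that allows hubs must therefore exempt some conditioning sets. We exempt those that nearly rule out a value of an endpoint.

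**Definition 2.2 (Freezing).** Let $e_u(Z)=\min_aP(X_u=a\mid X_Z)$ and $\beta=\delta^{d+2}$. The set $Z$ *freezes* $u$ if $P(e_u(Z)<\beta)>1/4$.

A set freezes its own members. If $|Z|\le d+1$, it freezes nothing else, because every assignment to $k$ variables has probability at least $\delta^k$.

**Definition 2.3 ($\lambda$-faithfulness).** Distinct nodes $u,v\notin Z$ are *linked given $Z$* if they are adjacent or have a common child in $Z$. The distribution is *$\lambda$-faithful up to order $K$* if $D(u,v\mid Z)\ge\lambda$ whenever $|Z|\le K$, the nodes $u,v$ are linked given $Z$, and $Z$ freezes neither of them.

Being linked depends only on the equivalence class. Definition 2.3 is weaker than ordinary strong faithfulness of the same order. It also follows from an odds-ratio margin, of the kind studied by Klimova et al. (2015), and it does not restrict the graph.

**Proposition 2.1.**

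*(a) Let $0<\mu\le1$. Suppose that whenever $u,v$ are linked given $Z$, and for every $z$, some binary function of $X_u$ and some binary function of $X_v$ have absolute log odds ratio at least $\mu$ given $X_Z=z$. Then $P$ is $(\mu\beta^2/16)$-faithful at all orders.*

*(b) Every DAG of in-degree at most $d$ carries such a distribution, with $q,\delta,\mu$ depending only on $d$.*

The proof is in Appendix C.

**Conventions.** The parameters $d,q,\delta,\lambda$ are known constants and $n$ is large. *Work* is the total number of operations and *depth* is parallel time on a PRAM. The notation $\tilde O$ hides constant powers of $\log n$. *With high probability* (w.h.p.) means failure probability $n^{-c}$ for any desired constant $c$, so union bounds over all subroutine calls are harmless.

Hats denote quantities computed from the empirical distribution. Fix any constant accuracy $\xi>0$ and any constant bound on the number of variables in a statistic. By Hoeffding's inequality, a union bound and continuity, $N=O(\log n)$ samples make all such values of $\hat D$, and of the score $\hat\alpha$ defined below, $\xi$-accurate w.h.p. We condition on this event and take $\xi\le\min(\lambda/8,1/32)$. All remaining randomness belongs to the algorithm. We always have $K\ge d+1$, so for $|Z|\le d+1$,
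$$\text{linked given }Z\ \Rightarrow\ \hat D(u,v\mid Z)\ge\lambda/2,\qquad \text{d-separated by }Z\ \Rightarrow\ \hat D(u,v\mid Z)\le\lambda/8. \tag{1}$$

## 3 NODE PARTITIONING

Consider a hub $h$ with many noisy copies as children, and let $v$ be one of them. Conditioning on a moderate number of other children makes $v$ nearly independent of every remaining node. This looks like an excellent separation. However, it also hides the true edge $h\to v$, because the value of $h$ is now almost known. We show that few nodes can be in the position of $h$ at once.

### 3.1 A SMALL SET FREEZES FEW NODES

Define the score
$$\alpha(u\mid Z)=\mathbb E\big(1-2e_u(Z)/\delta\big)_+ .$$
Since $\beta\le\delta/4$, a node frozen by $Z$ has $\alpha(u\mid Z)\ge1/8$.

**Theorem 3.1 (Freezing bound).** *For all $Y,Z\subseteq V$ and $u\in V$,*
$$\sum_{w\in V}\alpha(w\mid Z)\le\frac{2|Z|\ln q}{\delta}, \tag{2}$$
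$$\alpha(u\mid Z)\le\alpha(u\mid Y\cup Z)\le\alpha(u\mid Y)+\frac2\delta D(u,Z\mid Y). \tag{3}$$

*Proof.* Fix a value $z$ of $X_Z$. Let $a_w$ be a least likely value of $X_w$ given $z$, and let $e_w$ be its conditional probability. Put $A=\{w:e_w<\delta/2\}$, and let $J$ count the nodes $w\in A$ with $X_w=a_w$.

Reveal the variables in topological order, without conditioning on $z$. Each event $X_w=a_w$ has probability at least $\delta$ given the past. Hence
$$\mathbb E\exp(-J)\le\big(1-\delta(1-e^{-1})\big)^{|A|}\le\exp(-\delta|A|/2).$$
Restricting to the event $X_Z=z$ and applying Jensen's inequality gives
$$\mathbb E\exp(-J)\ge P(z)\exp\Big(-\sum_{w\in A}e_w\Big).$$
Thus $\sum_{w\in V}(\delta/2-e_w)_+\le\ln(1/P(z))$. The average of the right side over $z$ is the entropy of $X_Z$, which is at most $|Z|\ln q$. This proves (2).

The function $p\mapsto(1-2\min_ap_a/\delta)_+$ is convex, so Jensen's inequality gives the first part of (3). It is also $(2/\delta)$-Lipschitz in $\ell_1$. The expected $\ell_1$ distance between $P(X_u\mid X_{Y\cup Z})$ and $P(X_u\mid X_Y)$ equals $D(u,Z\mid Y)$, which gives the second part. □

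### 3.2 APPROXIMATE SIP DISCOVERY

Fix a *domain* $W\subseteq V$, a *pool* $U\subseteq W$ and a *context* $C\subseteq V\setminus W$ with $|C|\le1$.

**Definition 3.1 (Approximate SIP).** An approximate SIP consists of a residual $R\subseteq W$ and lists $L_v\subseteq U$, for $v\in W$, such that:

- (P1) $|R|\le|U|/2$;
- (P2) $|L_v|=O(\log n)$ for every $v$;
- (P3) if $u\in U\setminus R$ and $v\in W\setminus R$ are linked given $C$, then $u\in L_v$.

Outside the residual, $\{v\}$ and $U\setminus L_v$ play the role of the two main blocks, for all $v$ simultaneously.

> **Algorithm 1** Approximate SIP Discovery
>
> **Require:** $W,U,C$. **Ensure:** $R$ and $(L_v)_{v\in W}$.
>
> 1. If $|U|\le c\ln n$, for a large constant $c$, return $R=\emptyset$ and $L_v=U$.
> 2. Put each node of $U$ into $T$ independently with probability $s=\delta/(256\ln q)$.
> 3. *Seeds.* For each $v\in W$ in parallel, set $Z_v=C$. While some $u\in T$ has $\hat D(v,u\mid Z_v)\ge\lambda/2$, add one such $u$ to $Z_v$.
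> 4. *Expansion.* Set $L_v=\{u\in U:\hat D(v,u\mid Z_v)\ge\lambda/2\}$.
> 5. *Residual.* Set $R=\{u\in W:\hat\alpha(u\mid Z_v)\ge1/16\text{ for some }v\in W\}$.

Write $\Lambda=\lceil32\ln q/\lambda^2\rceil$ and $K_0=d+1+\Lambda$.

**Proposition 3.1 (Validity).** *If $P$ is $\lambda$-faithful up to order $K_0$, then Algorithm 1 returns an approximate SIP w.h.p. It uses $\tilde O(|W|^2)$ work and polylogarithmic depth.*

*Proof.* The case of step 1 is immediate. Otherwise, each addition in step 3 has true dependence at least $\lambda/4$. By Lemma 2.1 there are at most $\Lambda$ additions per node. This gives the work and depth bounds, and $|Z_v|\le K_0$.

For (P1), Chernoff's bound gives $|T\cup C|\le2s|U|$ w.h.p. Every seed lies in $T\cup C$. By (3), every $u\in R$ therefore has $\alpha(u\mid T\cup C)\ge1/32$. By (2),
$$|R|\le64\,|T\cup C|\ln q/\delta\le|U|/2.$$

For (P2), fix $v$ and a set $Z$ with $|Z|\le K_0$. If more than $\ell$ nodes $u\in U$ have $\hat D(v,u\mid Z)\ge\lambda/2$, then $T$ misses all of them with probability at most $e^{-s\ell}$. There are $O(n^{K_0+1})$ pairs $(v,Z)$, so for a suitable $\ell=O(\log n)$ this happens for none of them w.h.p. At termination $T$ misses $L_v$, so $|L_v|\le\ell$.

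For (P3), $R$ contains every node of $W$ frozen by any seed. Hence $Z_v$ freezes neither $u$ nor $v$, and in particular contains neither. The two nodes are linked given $Z_v\supseteq C$. Therefore $D(v,u\mid Z_v)\ge\lambda$ and $u\in L_v$. □

Discovery can also be done without inspecting all pairs.

**Proposition 3.2 (Fast discovery).** *For every $\varepsilon>0$ there is a constant $K\ge K_0$ with the following property. If $P$ is $\lambda$-faithful up to order $K$, then an approximate SIP can be computed w.h.p. with $\tilde O(|W|^{2\omega/3+\varepsilon})$ work and polylogarithmic depth.*

The proof is in Appendix A.

### 3.3 THE RECURSIVE ALGORITHM

We recurse on the residual to obtain a sparse supergraph of the skeleton. A hub can still have about $n^d$ possible parent sets in this graph, so we apply the same recursion inside each neighborhood.

> **Algorithm 2** Recursive Approximate SIP
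>
> **function** SPARSIFY$(W,C)$
>
> - Set $U=W$ and start with no arcs.
> - While $U\ne\emptyset$: compute an approximate SIP for $(W,U,C)$, add the arcs $v\to u$ for all $v\in W$ and $u\in L_v\setminus\{v\}$, and set $U=R$.
> - Return the resulting digraph.
>
> **Main procedure**
>
> 1. Set $\mathcal H=$ SPARSIFY$(V,\emptyset)$. Let $N(c)$ be the set of nodes joined to $c$ by an arc in either direction.
> 2. For each $c$ in parallel, set $\mathcal H_c=$ SPARSIFY$(N(c),\{c\})$.
> 3. Let $\mathcal P(c)$ consist of $\emptyset$ and the node sets of all directed paths in $\mathcal H_c$ with at most $d$ nodes.
> 4. Merge as in Proposition 3.4.

The arc directions only record which list produced a pair. They have no causal meaning.

**Proposition 3.3 (Candidate parent sets).** *W.h.p., each call of SPARSIFY takes $O(\log n)$ rounds, has out-degree $O(\log^2n)$, and joins every pair in $W$ that is linked given $C$. Consequently $\sum_c|N(c)|$ and $\sum_c|\mathcal P(c)|$ are $\tilde O(n)$. Moreover, $\mathrm{Pa}_{\mathcal G'}(c)\in\mathcal P(c)$ for every DAG $\mathcal G'$ of in-degree at most $d$ that is equivalent to $\mathcal G$.*

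*Proof.* The bounds on rounds and out-degree follow from (P1) and (P2). Given a linked pair, take the first round whose residual contains neither endpoint. One endpoint lies in that round's pool, so (P3) joins the pair.

The out-degree bound gives $\sum_c|N(c)|=\tilde O(n)$ and $|\mathcal P(c)|\le1+|N(c)|\cdot O(\log^{2d}n)$.

The parents of $c$ in $\mathcal G'$ lie in $N(c)$, and any two of them are linked given $\{c\}$. So $\mathcal H_c$ contains a tournament on these parents, and every tournament has a Hamiltonian path. □

A *candidate link* is a pair $(\{x,y\},\emptyset)$ with $x,y$ joined in $\mathcal H$, or a pair $(\{x,y\},\{c\})$ with $x,y$ joined in $\mathcal H_c$. There are $\tilde O(n)$ candidate links. A set $\Pi\in\mathcal P(y)$ *refutes* $(\{x,y\},C)$ *at $y$* if $x\notin\Pi$ and $\hat D(x,y\mid\Pi\cup C)<\lambda/2$.

**Proposition 3.4 (Merging).** *After step 3, the skeleton and v-structures of $\mathcal G$ can be computed w.h.p. in each of the following ways:*

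*(a) with $\tilde O(n^2)$ tests in one parallel batch;*

*(b) with $O(n^{2-\gamma})$ work and polylogarithmic depth, for a constant $\gamma>0$;*

*(c) sequentially in time $\tilde O(n)$.*

*Proof of (a).* Delete every candidate link that is refuted at either endpoint. By (1), no link arising from a true edge or a true v-structure is deleted.

Let $x,y$ be non-adjacent, named so that $x$ is not a descendant of $y$. Then $\mathrm{Pa}(y)$ d-separates them, so it refutes $(\{x,y\},\emptyset)$. If $x-c-y$ is an unshielded non-collider, then $\mathrm{Pa}(y)$ must contain $c$, so it also refutes $(\{x,y\},\{c\})$.

The surviving links with empty context are therefore the skeleton. The surviving links $(\{x,y\},\{c\})$ for which $x-c-y$ is an unshielded triple are the v-structures. □

Parts (b) and (c) are proved in Appendix B.

**Theorem 3.2 (Main theorem).** *Fix $d,q,\delta,\lambda$ and $\varepsilon>0$. There are constants $K$ and $\gamma>0$ with the following property. Let $P$ be a Bayesian network on $n$ variables with alphabet $[q]$, in-degree at most $d$ and table entries at least $\delta$, which is $\lambda$-faithful up to order $K$. From $O(\log n)$ samples, its skeleton and v-structures can be recovered with probability at least $1-1/n$ in each of the following ways.*

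1. *In polylogarithmic depth and $\tilde O(n^2)$ work, reading the data only through $\tilde O(n^2)$ marginals on at most $K_0+2$ variables. Here $K=K_0=d+1+\lceil32\ln q/\lambda^2\rceil$ suffices.*
2. *In polylogarithmic depth and $O(n^{2-\gamma})$ work.*
3. *With $O(n^{2\omega/3+\varepsilon})$ work, all but $\tilde O(n)$ of which is done in polylogarithmic depth.*

*Proof.* Suppose discovery costs $\tilde O(|W|^\theta)$ with $\theta\ge1$. By Proposition 3.3,
$$\sum_c|N(c)|^\theta\le n^{\theta-1}\sum_c|N(c)|=\tilde O(n^\theta).$$
So steps 1–3 of Algorithm 2 take $\tilde O(n^\theta)$ work and polylogarithmic depth. Part 1 follows from Propositions 3.1 and 3.4(a). Parts 2 and 3 follow from Proposition 3.2, with a sufficiently small slack, and Propositions 3.4(b) and 3.4(c), respectively. For part 2 we decrease $\gamma$ if necessary. □

The bound $\omega<2.372$ (Dupont et al., 2026) gives work $O(n^{1.59})$ in part 3. The recently announced bound $\omega\le9/4$ (OpenAI, 2026) would give $O(n^{3/2+\varepsilon})$.

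## 4 A LOWER BOUND

Exhaustive search needs a faithfulness margin only up to order $d$, whereas Theorem 3.2(1) needs it up to order about $\lambda^{-2}$. We now show that an order polynomial in $1/\lambda$ is necessary. The hard networks have ideal SIPs, so the bound also applies to discovering these SIPs.

**Theorem 4.1.** *Fix $d\ge2$ and $0<\lambda\le1/(32d^2)$. There are networks $P_S$, indexed by the $d$-subsets $S\subseteq V$, with in-degree $d$, $q=4$ and $\delta=1/8$, such that:*

1. *Each $P_S$ is faithful, and $D(u,v\mid Z)\ge\lambda$ for every d-connected pair whenever $|Z|\le1/(8\lambda)$.*
2. *Every bipartition of $V\setminus S$ forms a SIP with conditioning component $S$ and empty residual.*
3. *Let $t\ge d$. An adaptive randomized algorithm that sees only exact marginals on at most $t$ variables needs $\Omega((n/t)^d)$ of them to find $S$, or the skeleton, with probability $1/2$.*

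*Proof.* Put $\eta=\sqrt{2\lambda}\le1/(4d)$. Draw $x$ uniformly from $\{\pm1\}^V$ and let $y=\prod_{i\in S}x_i$. Given $x$, draw independent signs $w_i$ with mean $\eta y$. Set $X_i=(x_i,w_i)$.

This distribution factorizes over the DAG in which $S$ is complete and every other node has parent set $S$. Part 2 follows. Nodes $u,v\notin Z$ are d-connected given $Z$ exactly when $S\not\subseteq Z$. We will use the following observation:
$$S\not\subseteq A\quad\Longrightarrow\quad x_A\text{ is uniform and independent of }(y,w). \tag{4}$$

We first check positivity. Each value of $w_i$ has probability at least $3/8$ given $x_i$ and the earlier nodes. The coordinate $x_i$ is uniform given the earlier nodes, except at the last node of $S$. There its odds are at most $((1+\eta)/(1-\eta))^{d-1}\le e^{2/3}<2$. So every table entry is at least $\frac13\cdot\frac38=\frac18$.

For part 1, let $S\not\subseteq Z$. By (4),
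$$D(u,v\mid Z)\ge\mathbb E\,\big|\mathrm{Cov}(w_u,w_v\mid X_Z)\big|=\eta^2\,\mathbb E\,\mathrm{Var}(y\mid w_Z)>0.$$
The $w_i$ are independent given $y$, so $I(y;w_Z)\le\sum_{i\in Z}I(y;w_i)\le|Z|\eta^2$. Pinsker's inequality gives $\mathbb E\,\mathrm{Var}(y\mid w_Z)\ge1-2|Z|\eta^2$. This is at least $1/2$ when $|Z|\le1/(8\lambda)$, and then $D\ge\lambda$.

For part 3, (4) shows that the marginal on $A$ is the same for every $S\not\subseteq A$. Fix the algorithm's random bits and answer each query with this common marginal. With $Q$ queries, these answers are correct for all but at most $Q\binom td$ sets $S$. For uniform $S$, the success probability is thus at most $(Q\binom td+1)/\binom nd$. Finally, the skeleton determines $S$ as the set of nodes of degree $n-1$. □

There is also evidence against algorithms that use raw samples. A labeled parity example $(x,y)$ can be turned into a sample of $P_S$ in linear time. Learning these networks from $O(\log n)$ samples is therefore at least as hard as learning $d$-sparse parities from $O(\log n)$ examples. We know of no algorithm for that problem with exponent $o(d)$; see Klivans & Servedio (2006).

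## 5 DISCUSSION

Partitioning can make exact structure learning both parallel and subquadratic, even when the graph has no good separator. What it needs is that the nodes harmed by conditioning are few and can be postponed. Positivity guarantees this.

The results are asymptotic, and we report no experiments. The constants are large, especially in parts 2 and 3 of Theorem 3.2, and $\gamma$ depends on the model parameters. Strong faithfulness is a substantive assumption (Uhler et al., 2013). Ours is not implied by the order-$d$ version that suffices for exhaustive search, and Theorem 4.1 explains why a stronger version is needed. The parallel output is the skeleton with its v-structures, which determines the equivalence class. We claim no depth bound for propagating further orientations.

Two gaps remain. For learning from marginals, the required order of faithfulness lies between $\lambda^{-1}$ and $\lambda^{-2}$, up to constants. We also do not know whether exponent $2\omega/3$ can be reached entirely in polylogarithmic depth.

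## A FAST DISCOVERY

A *query* is a pair $(v,Z)$ with $|Z|$ bounded by a constant. An *item* is a node set $B$ with $|B|\le b$. The *score* of a query and an item is $\hat D(v,B\mid Z)$.

**Lemma A.1.** *Fix $b$ and $\rho,\varepsilon\in(0,1)$. There are $\tau,\tau'\in(0,\rho]$, depending only on $q,b,\rho,\varepsilon$, with the following property. For at most $m\le n$ queries and at most $m$ items, each task below takes $\tilde O(m^{2\omega/3+O(\varepsilon)})$ work and polylogarithmic depth w.h.p.*

*(a) List all pairs with score at least $\rho$, provided each query has $\tilde O(m^\varepsilon)$ items with score at least $\tau$.*

*(b) With no such promise, for each query either return an item with score at least $\tau'$, or correctly report that every score is below $\rho$.*

The thresholds do not depend on the bound on $|Z|$. This will prevent a circular choice of constants.

*Proof of (a).* **Encoding.** Use vectors indexed by the $N$ samples, and normalize all inner products by the dimension. An item $B$ gives the indicator vectors of the values of $X_B$. A query gives the vectors
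$$\sigma(X_Z)\big(\mathbf 1[X_v=a]-\hat P(a\mid X_Z)\big),\qquad a\in[q],\quad\sigma:[q]^Z\to\{\pm1\}.$$
Each query or item gives $O(1)$ vectors, all in $[-1,1]^N$. By choosing $\sigma$ to match signs, the largest absolute inner product between a query's vectors and an item's vectors lies between $q^{-b-1}\hat D$ and $\hat D$.

Put $\rho_0=q^{-b-1}\rho$ and $\tau=\rho_0^{1+1/\varepsilon}$. Call a query vector and an item vector *partners* if their absolute inner product is at least $\tau$, and *heavy* if it is at least $\rho_0$. Each query vector has at most $p=\tilde O(m^\varepsilon)$ partners. It suffices to list the heavy pairs and then check their scores. Pad both families with zero vectors to size $g^3=O(m)$, and denote them by $(f_i)$ and $(h_j)$.

**Amplification.** Let $r$ be least with $(\rho_0/\tau)^{2r}\ge64g$. Then $\tau^{-2r}=O(g^{1+\varepsilon})$. Draw $M=\Theta(\tau^{-2r}\log n)$ independent uniform $r$-tuples of coordinates. Replace each vector $f$ by the vector $f'$ of its products over these tuples. By Hoeffding's inequality, w.h.p.
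$$\big|\langle f_i',h_j'\rangle-\langle f_i,h_j\rangle^r\big|\le\tau^r\quad\text{for all }i,j.$$
So $\kappa_{ij}=\langle f_i',h_j'\rangle^2$ is at most $4\tau^{2r}$ for non-partners, and at least $\kappa=\rho_0^{2r}/4$ for heavy pairs.

**Detection.** Split each family into $g^2$ groups of size $g$. Draw independent uniform signs $s_i,t_j$. For groups $I,J$, put
$$S_{IJ}=\sum_{i\in I,\,j\in J}s_it_j\kappa_{ij}=\Big\langle\sum_{i\in I}s_i\,f_i'\otimes f_i',\ \sum_{j\in J}t_j\,h_j'\otimes h_j'\Big\rangle .$$
Each group sum is a product of an $M\times g$ and a $g\times M$ matrix. All $S_{IJ}$ then come from one product of a $g^2\times M^2$ and an $M^2\times g^2$ matrix. Since $2+\omega\le2\omega$, the total work is $\tilde O(g^{2\omega+O(\varepsilon)})$. Recursive bilinear multiplication has logarithmic depth. The original entries have common denominator $N!$, so all numbers have polylogarithmic bit length.

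If $I\times J$ has no partners, Chebyshev's inequality gives
$$\Pr(|S_{IJ}|\ge\kappa)\le16g^2\tau^{4r}/\kappa^2\le1/16.$$
If it has a heavy pair $(i,j)$, fix all signs except $s_i,t_j$. The average of $s_it_jS_{IJ}$ over the four remaining choices is $\kappa_{ij}$, so $\Pr(|S_{IJ}|\ge\kappa)\ge1/4$. Repeat $O(\log n)$ times, and flag $(I,J)$ if the event occurs in at least an eighth of the trials. W.h.p., every block with a heavy pair is flagged and every flagged block contains partners.

**Listing.** Run detection twice, with the same query groups and with a uniformly random second grouping of the item vectors. A group $I$ has at most $gp$ partners, so its flagged groups in the first run contain at most $g^2p$ indices $j$. Enumerate these indices. Retain $j$ if its group in the second run is also flagged for $I$, and compare each retained $j$ directly with all of $I$. This finds every heavy pair.

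An index that is not a partner of $I$ shares its second group with a partner with probability at most $gp/g^2$. So $O(gp^2)$ indices are retained per group $I$ in expectation. The expected listing work is $\tilde O(g^4p^2)$, which is within the bound. Run $O(\log n)$ independent copies and stop any copy that exceeds twice this expectation bound. At least one finishes w.h.p.

*Proof of (b).* Let $k=\lceil1/\varepsilon\rceil$ and $\tau_0=\rho$. Let $\tau_{j+1}$ be the threshold that (a) assigns to $\tau_j$, and set $\tau'=\tau_k$. Let $\mathcal B_0$ be the set of all items. Form $\mathcal B_{j+1}$ by keeping each item of $\mathcal B_j$ independently with probability $m^{-\varepsilon}$.

Two statements hold w.h.p. First, $|\mathcal B_k|=O(\log n)$. Second, for each $j<k$, any query with no score at least $\tau_{j+1}$ in $\mathcal B_{j+1}$ has only $O(m^\varepsilon\log n)$ such scores in $\mathcal B_j$.

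For $j=k,k-1,\dots,0$, apply (a) with threshold $\tau_j$ to $\mathcal B_j$ and to the queries for which no item has yet been found. The two statements supply the promise at every stage. Any item found has score at least $\tau'$. A query still unanswered after stage $0$ has all scores below $\rho$. □

*Proof of Proposition 3.2.* Keep steps 1 and 2 of Algorithm 1, and replace the other steps as follows. Let $\tau$ be the threshold of Lemma A.1(a) for $b=1$ and $\rho=\lambda/2$.

*Seeds.* Start from $Z_v=C$. Repeatedly apply Lemma A.1(b) with $\rho=\tau$, using the singletons of $T$ as items, and add each returned item to its seed. Each addition has score at least a constant $\tau'$. For $\xi\le\tau'/2$, Lemma 2.1 bounds the number of iterations by a constant. At the end, $\hat D(v,u\mid Z_v)<\tau$ for all $u\in T$. Let $K\geq K_0$ bound the seed sizes.

*Expansion.* The argument for (P2) in Proposition 3.1, with threshold $\tau$, shows that each $v$ has only $O(\log n)$ nodes $u\in U$ with $\hat D(v,u\mid Z_v)\ge\tau$. So Lemma A.1(a) computes the lists of step 4, and (P2) holds.

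*Residual.* Now use the seeds themselves as items. For each $u\in W$, grow a set $Y_u$ from $\emptyset$ by repeatedly applying Lemma A.1(b) to the queries $(u,Y_u)$, with $b=K$ and $\rho=\delta/128$. For small enough $\xi$, Lemma 2.1 again bounds the number of iterations by a constant. At the end,
$$Y_u\subseteq T\cup C\qquad\text{and}\qquad D(u,Z_v\mid Y_u)\le\delta/64\quad\text{for all }v\in W.$$
Set $R=\{u\in W:\hat\alpha(u\mid Y_u)\ge1/16\}$.

If some seed freezes $u$, then (3) gives $\alpha(u\mid Y_u)\ge1/8-1/32$, so $u\in R$. Conversely, every $u\in R$ has $\alpha(u\mid T\cup C)\ge1/32$. These are the only properties of $R$ used to prove (P1) and (P3) in Proposition 3.1.

The thresholds and set sizes were fixed in the order presented, independently of $\xi$ and $N$. We choose $\xi$ and then $N=O(\log n)$ last. There are $O(1)$ calls to Lemma A.1, and rescaling $\varepsilon$ completes the proof. □

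## B MERGING

*Proof of Proposition 3.4(b).* By the proof of part (a), it suffices to delete only refuted links, provided we delete every link $(\{x,y\},C)$ that has a *witness*. A witness is a set $\Pi\in\mathcal P(y)$ with $x\notin\Pi$ and $D(x,y\mid\Pi\cup C)=0$. We process each link at both endpoints.

In one trial, draw $\ell=\lfloor\ln n/(4\ln q)\rfloor$ of the samples with replacement. Write $\tilde D$ for dependence computed on this subsample, with empty strata contributing zero. Dependence is a uniformly continuous function of a table on at most $d+3$ variables. By Hoeffding's inequality, there is a constant $\gamma'\in(0,1/4)$ such that each statistic satisfies
$$\Pr\big(|\tilde D-\hat D|>\lambda/8\big)=O(n^{-2\gamma'}). \tag{5}$$
Independently, color the nodes red or blue uniformly at random.

On the subsample, the columns of $x$ and $C$ have at most $2q^{2\ell}\le2\sqrt n$ possible patterns. For each $y$ and each pattern, tabulate the entirely blue sets $\Pi\in\mathcal P(y)$ for which that pattern gives $\tilde D(x,y\mid\Pi\cup C)\le\lambda/4$. All tables together cost $\tilde O(n^{3/2})$.

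For each link with $x$ red, look up its table at $y$. Test the first $\lfloor|\mathcal P(y)|n^{-\gamma'}\rfloor+1$ entries on the full sample, and delete the link if one of them refutes it. This costs $\tilde O(n^{2-\gamma'})$ in total.

Suppose the link has a witness. With probability at least $2^{-d-1}$, $x$ is red and the witness is blue. Condition on such a coloring. By (1) and (5), the witness is in the table with probability $1-o(1)$. A blue set does not contain $x$, so if it fails to refute the link then it has $\hat D\ge\lambda/2$. By (5) and Markov's inequality, with probability $1-o(1)$ the table contains at most $|\mathcal P(y)|n^{-\gamma'}$ such sets. When both events occur, some inspected entry refutes the link.

Thus $O(\log n)$ parallel trials suffice w.h.p. Building and searching the tables takes polylogarithmic depth. Take $\gamma=\gamma'/2$. □

*Proof of Proposition 3.4(c).* Form an undirected graph $\mathcal H'$ from $\mathcal H$ by deleting $\{y,x\}$ whenever $y\to x$ is an arc and $(\{x,y\},\emptyset)$ is refuted at $y$. The out-degree bound makes this cost $\tilde O(n)$. By (1), no true edge is lost. Let $M(v)$ be the set of nodes $w$ for which some candidate link has endpoints $\{v,w\}$. Then $\sum_v|M(v)|=\tilde O(n)$.

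> **Algorithm 3** Sequential Merge
>
> Start with $U=V$ and repeat until $U$ is empty.
>
> 1. When a node $v\in U$ first has at most $d+\Lambda$ neighbors in $\mathcal H'[U]$, consider every set $\Pi$ of at most $d$ of these neighbors.
> 2. Keep $(v,\Pi)$ if $\hat D(x,y\mid S)\ge\lambda/2$ for all distinct $x,y\in\Pi\cup\{v\}$ and all $S\subseteq(\Pi\cup\{v\})\setminus\{x,y\}$ with $v\in S\cup\{x,y\}$.
> 3. Record its *blockers*, the nodes $w\in M(v)\setminus\Pi$ with $\hat D(v,w\mid\Pi)\ge\lambda/2$.
> 4. A kept pair is *ready* if $\Pi\cup\{v\}\subseteq U$ and no blocker lies in $U$. Choose a ready pair, output $\Pi$ as the parent set of $v$, and remove $v$ from $U$.

Each node creates $O(1)$ pairs, once. Counters for remaining neighbors and blockers, together with a queue, give total time $\tilde O(n)$.

We maintain the following invariant. There is a DAG $\mathcal G'$ equivalent to $\mathcal G$, of in-degree at most $d$, in which $U$ is ancestral and all removed nodes have their output parent sets. Initially $\mathcal G'=\mathcal G$. Below, parents and children refer to $\mathcal G'$.

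*A ready pair exists.* Let $v$ be a sink of $\mathcal G'[U]$, and let $w\in U$ be an $\mathcal H'$-neighbor of $v$ that is not a parent. The set $\mathrm{Pa}(v)$ refutes their link at $v$, so their arc in $\mathcal H$ was $w\to v$. The set $\mathrm{Pa}(w)$ excludes $v$ and did not refute the link at $w$. Hence $I(X_v;X_w\mid X_{\mathrm{Pa}(w)})\ge\lambda^2/32$.

Let $X_{<w}$ denote the predecessors of $w$ in a topological order. The Markov property and the chain rule give
$$\sum_{w}I(X_v;X_w\mid X_{\mathrm{Pa}(w)})\le\sum_wI(X_v;X_w\mid X_{<w})\le\ln q .$$
So there are at most $\Lambda$ such nodes $w$, and step 1 has considered $(v,\mathrm{Pa}(v))$. By (1), this pair passes step 2 and has no blocker in $U$.

*Every ready pair preserves the invariant.* Let $(v,\Pi)$ be ready. Every neighbor of $v$ in $\mathcal G'[U]$ lies in $M(v)$. It must therefore lie in $\Pi$, since otherwise (1) makes it a blocker. In particular, every child $c\in U$ of $v$ lies in $\Pi$. Any other parent of such a child is joined to $v$ in $\mathcal H_c$, so the same argument places it in $\Pi$.

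Next, every $y\in\Pi$ is adjacent to $v$. Suppose not, and let $A$ be the ancestral closure of $\{v,y\}$, which lies in $U$. By acyclicity, $A$ contains no common child of $v$ and $y$. So all neighbors of $v$ in the moral graph on $A$ lie in $(\Pi\cap A)\setminus\{y\}$. This set d-separates $v$ and $y$, contradicting step 2.

Also, every child $c\in U$ of $v$ is adjacent to every $x\in\Pi\setminus\{c\}$. Suppose not. If $x$ is not a descendant of $c$, then $\mathrm{Pa}(c)$ d-separates them. Otherwise $x$ is also a child of $v$, and $\mathrm{Pa}(x)$ d-separates them. In both cases the separator contains $v$ and lies in $\Pi\cup\{v\}$, again contradicting step 2.

Now reverse all edges from $v$ to its children in $U$. The result is acyclic, because $U$ remains ancestral and $v$ becomes a sink within it. No v-structure is destroyed, because the other parents of these children are adjacent to $v$. None is created, because these children are adjacent to all other members of $\Pi$. The new DAG is therefore equivalent to $\mathcal G$. In it, $v$ has parent set $\Pi$, no other in-degree has grown, and $U\setminus\{v\}$ is ancestral.

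When $U$ is empty, the output is a DAG equivalent to $\mathcal G$. Its skeleton and v-structures can be read off in time $\tilde O(n)$. □

## C SUPPORTING PROOFS

*Proof of Proposition 2.1.* (a) Suppose $u,v$ are linked given $Z$ and neither is frozen. With probability at least $1/2$ over $z$, both $e_u(Z)$ and $e_v(Z)$ are at least $\beta$. Fix such a $z$. Let $D_z$ be the $\ell_1$ distance between the conditional law of $(X_u,X_v)$ and the product of its marginals. For all nonempty $A,B\subseteq[q]$,
$$\left|\frac{P(X_u\in A,\,X_v\in B\mid z)}{P(X_u\in A\mid z)\,P(X_v\in B\mid z)}-1\right|\le\frac{D_z}{\beta^2}.$$
If $D_z<\mu\beta^2/8$, then each such ratio has absolute logarithm below $\mu/4$. Every absolute log odds ratio would then be below $\mu$, a contradiction. Averaging over $z$ gives $D(u,v\mid Z)\ge\mu\beta^2/16$.

(b) Let $X_v$ consist of the following bits, drawn independently given the parents of $v$:

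- a fair bit $r_v\in\{0,1\}$;
- for each parent $p$, a copy of $r_p$ flipped with probability $1/4$;
- for each pair of parents $p<p'$, a bit that equals one with probability $1/2+(r_p-r_{p'})/4$.

Pad with fair bits to length $k=1+d+\binom d2$. Then $q=2^k$ and we may take $\delta=4^{-k}$.

Let $u,v\notin Z$. If $u\to v$, then $r_u$ and its copy in $X_v$ have odds ratio $9$ given every $z$.

Now suppose $u,v$ have a common child in $Z$. Given $z$, the law of the unobserved $r$-bits is proportional to a product of single-bit factors and pair factors. Each pair factor has odds ratio $4/3$, whichever value was observed, and one of these factors joins $r_u$ and $r_v$. The product of the other factors is log-supermodular, and summing out variables preserves log-supermodularity (Karlin & Rinott, 1980). Hence $r_u$ and $r_v$ have conditional odds ratio at least $4/3$. Take $\mu=\ln(4/3)$. □

These odds ratios are unchanged if each $X_v$ is paired with the corresponding variable of an independent positive network on the same DAG. The assumption therefore allows any long-range dependence that such a network can have.
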